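\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fid}{\mathcal{F}_{\mathcal{S}}}
\newcommand{\Ph}{\mathsf{Phase}}
\newcommand{\conj}{\mathcal{C}}
\DeclareMathOperator{\rk}{rank}

\title{Stabilizer rank and higher-order structure of quantum states}
\author{Claude}
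\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the question of whether a state of stabilizer rank $k$ must have \emph{detectable} stabilizer structure. States of stabilizer extent $\xi$ can be learned in time $\poly(n,\xi)$, but the best general bounds on extent and inverse stabilizer fidelity in terms of rank are $2^{\widetilde O(\sqrt k)}$. We prove \emph{quasi-polynomial} bounds for states with algebraic structure of any constant degree $d$.

\vspace{2mm}

Our main result is that low stabilizer rank collapses higher-order structure to stabilizer structure. If a state of rank $k$ has fidelity $\tau$ with a Clifford image of a degree-$d$ phase state, then its stabilizer fidelity is at least $2^{-\polylog(k/\tau)}$. For low-rank states with bounded amplitudes, this gives an inverse theorem for every Gowers norm whose conclusion is correlation with a stabilizer state.

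\vspace{2mm}

For degree-$d$ phase states themselves, rank $k$ implies extent at most $2^{\polylog k}$. For $d=3$, which includes the magic states of all CNOT+$T$ circuits, \emph{approximate} rank $k$ implies extent $k^{O(\log k)}$. We also show that random cubic phase states have approximate rank $2^{\Omega(n)}$.

\vspace{2mm}

As an application, constant-degree phase states of rank $k$, hidden by an unknown Clifford unitary, can be learned from copies in time $\poly(n)\cdot 2^{\polylog k}$. Our proofs use the recent stabilizer-rank lower bound of Labib and Russo for CCZ states and the Gowers-$4$ inverse theorem of Mili\'cevi\'c. The question for arbitrary states of rank $k$ remains open.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\part{Introduction}

\section{Introduction}\label{sec:intro}

Higher-order Fourier analysis sorts the structure of a function into a hierarchy. The Gowers-$(d+1)$ norm detects correlation with polynomial phases of degree $d$~\cite{TZ12}, and each level sees functions that look random to all lower levels. For quantum states, degree two is the level of stabilizer states. The Gowers-$3$ norm of a state is polynomially related to its \emph{stabilizer fidelity} $\Fid$, its largest fidelity with a stabilizer state~\cite{AD25a,BvDH25,MT25}. Higher degrees correspond to the diagonal gates in higher levels of the Clifford hierarchy~\cite{CGK17}.

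Arunachalam and Dutt~\cite{AD25b} showed how to extract the degree-two structure of a state algorithmically. They introduced \emph{self-correction} and iterated it to learn states of small \emph{stabilizer extent} $\xi$, the least $\ell_1$ norm of the coefficients in a decomposition into stabilizer states. Following~\cite{AD26,ADGG26}, this takes time $\poly(n,\xi)$, unconditionally and from copies alone. One of their motivating problems was to learn states of small \emph{stabilizer rank} $\chi$, the least \emph{number} of terms in such a decomposition~\cite{BSS16}. Here there is an obstacle. A short decomposition may have huge coefficients that almost cancel, and what survives need not resemble any of the terms.
\begin{quote}
\centering
\emph{Does stabilizer rank $k$ force stabilizer fidelity $1/\poly(k)$ and extent $\poly(k)$?}
\end{quote}
Mehraban and Tahmasbi~\cite{MT25} proved a fidelity bound depending only on $k$. The extent was then bounded by $k^{O(k)}$~\cite{KS26}, by $2^{O(k)}$~\cite{Dut26}, and by $2^{O(\sqrt{k\log k})}$~\cite{SL26}.

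A quasi-polynomial bound, even for phase states of degree three, implies a superpolynomial lower bound on the stabilizer rank of $\ket{T}^{\otimes m}$. Such lower bounds were obtained only very recently. Building on new points in the asymptotic spectrum of tensors~\cite{OAI26a,OAI26b}, Liu and Zhou~\cite{LZ26} proved an exponential bound for the exact rank of products of non-stabilizer states, and Labib and Russo~\cite{LR26} proved one for the approximate rank of powers of the $T$ and CCZ states (both papers discuss concurrent work). These results concern tensor products, whereas a typical polynomial phase state has no visible product structure. So it remained possible that cancellation produces such a state cheaply.
\begin{quote}
\centering
\emph{Can a state of low stabilizer rank have higher-order structure but no stabilizer structure?}
\end{quote}

\subsection{Main results}\label{sec:results}

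We answer the second question in the negative, for every constant degree. This answers the first question, with quasi-polynomial in place of polynomial bounds, for polynomial phase states. We do not improve the known bounds for arbitrary states.

\paragraph{Phase states.} Write $e(t)=e^{2\pi i t}$. A \emph{degree-$d$ phase state} is
$$
\ket{e(P)}=2^{-n/2}\sum_{x\in\FF_2^n}e(P(x))\ket{x},
$$
where $P:\FF_2^n\to\mathbb{R}/\mathbb{Z}$ is a (possibly non-classical) polynomial of degree at most $d$. Let $\Ph(d)$ be the class of states $U\ket{e(P)}$, where $U$ is an arbitrary Clifford unitary. Thus $\Ph(2)$ is the class of stabilizer states. For $d\geq 2$, the class $\Ph(d)$ contains the hypergraph states with edges of size at most $d$, and the output of every circuit that consists of a level-$d$ diagonal gate between two Clifford circuits. In particular, $\Ph(3)$ contains the magic state of every CNOT+$T$ circuit.

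\paragraph{Results that we use.} All our theorems use the lower bound of~\cite{LR26} as a black box (Theorem~\ref{thm:LR}). That work is a recent preprint, and its proof rests on the preprints~\cite{OAI26a,OAI26b}. We also use inverse theorems for the Gowers-$3$ and Gowers-$4$ norms (Theorems~\ref{thm:U3} and~\ref{thm:U4}), but no inverse theorem of higher order. Logarithms are to base two.

\noindent\textbf{\emph{1. Low rank collapses higher-order structure.}} Our main theorem places no restriction on the amplitudes of the state, or on the coefficients of its decomposition.

\begin{theorem}\label{thm:main}
For every $d\geq 3$ there is a constant $C_d=2^{O(d)}$ such that the following holds. Let $\ket{\psi}$ be an $n$-qubit state of stabilizer rank at most $k$. If $|\langle\phi|\psi\rangle|^2\geq\tau>0$ for some $\ket{\phi}\in\Ph(d)$, then
$$
\Fid(\ket{\psi})\geq 2^{-(\log(4k/\tau))^{C_d}}.
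$$
\end{theorem}

Without the rank hypothesis, $\Fid(\ket{\psi})$ can be $2^{-\Omega(n)}$ even when $\tau=1$ and $d=3$. For states with bounded amplitudes, the overlap with a phase state can be replaced by a large Gowers norm.

\begin{corollary}\label{cor:gowers}
Let $\ket{\psi}$ have stabilizer rank at most $k$, and suppose $|\langle x|\psi\rangle|^2\leq M/2^n$ for all $x$. If the Gowers-$(d+1)$ norm of $\ket{\psi}$ is at least $\gamma\in(0,1]$, where $d\geq3$, then
$$
\Fid(\ket{\psi})\geq 2^{-(\log(4kM/\gamma))^{2^{O(d)}}}.
$$
\end{corollary}

So on such states, all Gowers norms of constant order at least three are quasi-polynomially equivalent. This sharply restricts possible counterexamples to our first question. A state with rank $\poly(n)$ and stabilizer fidelity $2^{-n^{\Omega(1)}}$ must have fidelity $2^{-n^{\Omega(1)}}$ with every constant-degree phase state, in every Clifford frame.

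\noindent\textbf{\emph{2. Stabilizer rank versus stabilizer extent.}} When the state is itself algebraic, we can bound its extent.

\begin{theorem}\label{thm:extent}
Let $\ket{\psi}$ have stabilizer rank at most $k$.
\begin{enumerate}[$(i)$]
\item If $\ket{\psi}\in\Ph(d)$ with $d\geq 3$, then $\log\xi(\ket{\psi})\leq(\log 4k)^{2^{O(d)}}$.
\item Suppose that, up to a Clifford unitary, $\langle x|\psi\rangle=\Gamma(p_1(x),\ldots,p_m(x))$, where $\Gamma:\FF_2^m\to\mathbb{C}$ is arbitrary and $p_1,\ldots,p_m:\FF_2^n\to\FF_2$ have degree at most $d$. Then $\log\xi(\ket{\psi})\leq(\log 4k)^{C}$, where $C$ depends only on $m$ and $d$.
\end{enumerate}
\end{theorem}

Part $(ii)$ covers, for example, uniform superpositions over varieties cut out by a constant number of constant-degree equations. In degree three we obtain a stronger statement, which applies to the \emph{approximate} rank $\chi_\delta$ at any error $\delta<1$.

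\begin{theorem}\label{thm:cubic}
Let $0\leq\delta<1$.
\begin{enumerate}[$(i)$]
\item Let $\ket{\phi}$ be a degree-$3$ phase state, and write the eighth power of its Gowers-$3$ norm as $2^{-a}$. Then
$$
\chi_\delta(\ket{\phi})\geq(1-\delta^2)\,2^{\lfloor\sqrt a\rfloor/518}.
$$
\item If $\ket{\phi}\in\Ph(3)$ and $\chi_\delta(\ket{\phi})\leq k$, then $\log\xi(\ket{\phi})=O\big(\log^2(4k/(1-\delta^2))\big)$.
\item If $p:\FF_2^n\to\FF_2$ is a uniformly random polynomial of degree at most three, then with probability $1-2^{-\Omega(n)}$ we have $\chi_\delta(\ket{e(p/2)})\geq(1-\delta^2)2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

Sparsification gives $\chi_\delta\leq 1+\xi^2/\delta^2$ for every state~\cite{BBC19}. Hence on $\Ph(3)$, at constant error,
$$
2^{\Omega(\sqrt{\log\xi})-O(1)}\;\leq\;\chi_\delta\;\leq\;O(\xi^2).
$$
That is, approximate rank and extent are quasi-polynomially equivalent on this class. No decomposition that exploits the structure of a CNOT+$T$ magic state can improve on sparsification by more than this. Theorem~\ref{thm:topdegree} extends part $(i)$ to higher degree, in terms of the Gowers-$d$ norm. Table~\ref{tab:summary} compares these bounds with earlier work.

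\begin{table}[!ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
 & States & Hypothesis & Conclusion\\
\hline
\cite{KS26} & all & $\chi\leq k$ & $\xi\leq k^{O(k)}$\\
\cite{SL26} & all & $\chi\leq k$ & $\xi\leq 2^{O(\sqrt{k\log k})}$\\
\hline
\emph{This work} & fidelity $\tau$ with $\Ph(d)$ & $\chi\leq k$ & $\Fid\geq 2^{-\polylog(k/\tau)}$\\
\emph{This work} & $\Ph(d)$ & $\chi\leq k$ & $\xi\leq 2^{\polylog k}$\\
\emph{This work} & $\Ph(3)$ & $\chi_\delta\leq k$ & $\xi\leq k^{O(\log k)}$\\
\hline
\end{tabular}
\caption{Summary of results, for $k\geq2$, constant $d$ and constant $\delta<1$. A bound on the extent implies one on the fidelity, since $\Fid\geq\xi^{-2}$.}
\label{tab:summary}
\end{table}

\noindent\textbf{\emph{3. Learning states with low stabilizer rank.}} Combining the above with the algorithms of~\cite{ADGG26} gives the following.

\begin{result}\label{res:learning}
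Fix $d$. Given $k$ and copies of an unknown $n$-qubit state $\ket{\psi}$ of stabilizer rank at most $k$, the following can be done with high probability.
\begin{enumerate}[$\qquad 1.$]
\item If $\ket{\psi}$ has fidelity at least $\tau$ with $\Ph(d)$, find a stabilizer state having fidelity $2^{-\polylog(k/\tau)}$ with $\ket{\psi}$, in time $\poly(n)\cdot2^{\polylog(k/\tau)}$.
\item If $\ket{\psi}\in\Ph(d)$, or $\ket{\psi}$ is as in Theorem~\ref{thm:extent}$(ii)$ with $m$ fixed, learn $\ket{\psi}$ to trace distance $\varepsilon$ in time $\poly(n,1/\varepsilon)\cdot2^{\polylog k}$.
\end{enumerate}
For $\ket{\psi}\in\Ph(3)$, the second task takes time $\poly(n,1/\varepsilon,k^{\log k})$ and needs only $\chi_{1/2}(\ket{\psi})\leq k$.
\end{result}

On these classes, tomography is therefore efficient for $k\leq2^{(\log n)^{c}}$, where $c>0$ depends on the class. The general algorithm of~\cite{SL26} is efficient for $k=O(\log^2n/\log\log n)$. Phase states in a \emph{known} Clifford frame can be learned in time $n^{O(d)}$ without any rank hypothesis~\cite{ABDY23}. Here the frame is unknown, and the exponent of $n$ does not depend on $d$.

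\subsection{Proof sketch for cubic phase states}

The third derivative of a cubic polynomial is a trilinear form $T$, whose bias $2^{-a}$ is the eighth power of the Gowers-$3$ norm. A form of small bias restricts to the diagonal form $\sum_{i\leq m}\alpha_i\beta_i\gamma_i$ with $m=\lfloor\sqrt a\rfloor$. Statements of this kind are familiar from the study of subrank and of high-rank varieties~\cite{DMZ24,KZ20}, and we include a short proof. It follows that the amplitude function of $m$ CCZ states is a pointwise product of seven pullbacks of our phase state.

Stabilizer rank is submultiplicative under pointwise products, so this already handles exact rank. It does not handle approximations. An approximating vector can have small overlap and large spikes, and the seven errors can reinforce each other. We make the errors independent by twirling each factor with a random Clifford symmetry of the phase state. Clifford averaging was used for $T$ and CCZ states in~\cite{KS26,LR26} to \emph{add} approximations, and we use it to \emph{multiply} them.

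\subsection{Proof sketch of iterated degree lowering}

In higher degree two things go wrong. The symmetries used above are no longer Clifford. Also, the usual way to lower the degree of a correlation is to apply an inverse theorem of the corresponding order, and we know of no such theorem with quasi-polynomial bounds for all orders over $\FF_2$.

Instead we differentiate, which at most squares the rank, and then integrate back one step at a time. Suppose that a low-rank function $v$ correlates with a degree-$d$ phase. Then many derivatives $\Delta_hv$ correlate with phases of degree $d-1$. By induction they correlate with quadratic phases. The Gowers-$4$ inverse theorem now gives a \emph{cubic} phase that correlates with $v$. By the cubic case, this phase has small extent, so $v$ correlates with a quadratic phase. Each integration raises the degree from two to three, and the rank hypothesis immediately brings it back to two. For this reason no inverse theorem beyond order four is needed.

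The remaining difficulty is that a state is bounded only in $L^2$, while the inverse theorem needs a bounded function. Truncating $v$ does not suffice, because the correlation that the theorem returns is smaller than the truncation error. We instead apply the theorem to an auxiliary function that is built from $v$ and is automatically bounded. This is the ``stashing'' device from the degree-lowering arguments of additive combinatorics~\cite{PP24,Man21}.

Finally, an identity of Bogdanov and Viola~\cite{BV10} expresses a biased phase as an average of its derivatives. This converts our fidelity bound into an extent bound. We note that higher-order Fourier analysis was first applied to stabilizer rank by Labib~\cite{Lab22}, who obtained linear lower bounds.

\subsection{Open questions}
\begin{enumerate}
\item \emph{Arbitrary states.} Does every state of stabilizer rank $k$ have stabilizer fidelity $2^{-\polylog k}$? By Theorem~\ref{thm:main}, it suffices to find a state of $\Ph(d)$ with such fidelity, for any fixed $d$.
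\item \emph{Polynomial bounds.} Can $\sqrt a$ be replaced by $a$ in Theorem~\ref{thm:cubic}$(i)$? Part $(iii)$ shows that it can for almost all cubic polynomials.
\item \emph{Approximate rank in higher degree.} Does small approximate rank imply large stabilizer fidelity for states in $\Ph(d)$ when $d\geq4$?
\end{enumerate}

\subsection{Organization of paper}
Section~\ref{sec:prelims} fixes notation and states the results that we cite. Part~II treats degree three and proves Theorem~\ref{thm:cubic}. In Part~III, Section~\ref{sec:lowering} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:gowers}, and Section~\ref{sec:applications} contains the applications to extent, approximate rank and learning.

\section{Preliminaries}\label{sec:prelims}

For $f,g:\FF_2^n\to\mathbb{C}$, let $\ip{f}{g}=\Exp_x\overline{f(x)}g(x)$ and $\norm{f}_p=(\Exp_x|f(x)|^p)^{1/p}$. All expectations are uniform. We identify $f$ with the vector $2^{-n/2}\sum_xf(x)\ket{x}$. This preserves inner products, so states are the functions with $\norm{f}_2=1$. We call $f$ \emph{bounded} if $\norm{f}_\infty\leq1$. We write $\conj$ for complex conjugation. For $\omega\in\{0,1\}^j$ and $h\in(\FF_2^n)^j$, let $|\omega|=\sum_i\omega_i$ and $\omega\cdot h=\sum_i\omega_ih_i$.

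\subsection{Polynomials and stabilizer states}

For $P:\FF_2^n\to\mathbb{R}/\mathbb{Z}$, let $D_hP(x)=P(x+h)-P(x)$. We say that $P$ is a \emph{polynomial of degree at most $d$} if all its derivatives of order $d+1$ vanish~\cite{TZ12}. For example, $p/2$ is such a polynomial whenever $p:\FF_2^n\to\FF_2$ has degree at most $d$. The words \emph{quadratic} and \emph{cubic} mean degree at most two and at most three. Constant terms are allowed.

The stabilizer states are exactly the normalized functions of the form $1_H\cdot e(q)$, where $H$ is an affine subspace and $q$ is quadratic~\cite{DM03,TZ12}. For a function $f$, define
$$
\chi(f)=\min\Big\{k:f=\sum_{i=1}^kc_is_i\Big\},\qquad
\xi(f)=\min\Big\{\sum_i|c_i|:f=\sum_ic_is_i\Big\},\qquad
\Fid(f)=\max_s|\ip{s}{f}|^2,
$$
where $s$ and the $s_i$ range over stabilizer states. As in~\cite{AD25b}, our extent is the unsquared $\ell_1$ norm, so $\xi$ is a norm. For a state $\phi$, let $\chi_\delta(\phi)=\min\{\chi(v):\norm{\phi-v}_2\leq\delta\}$. All four quantities are invariant under Clifford unitaries.

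\begin{fact}\label{fact:closure}
For all $f,g:\FF_2^n\to\mathbb{C}$ and every affine map $A:\FF_2^N\to\FF_2^n$,
$$
\chi(\overline f)=\chi(f),\qquad\chi(fg)\leq\chi(f)\chi(g),\qquad\chi(f\circ A)\leq\chi(f).
$$
\end{fact}
\begin{proof}
Conjugates, pointwise products and affine pullbacks of functions of the form $1_H\cdot e(q)$ are either zero or of the same form.
\end{proof}

\subsection{Gowers norms and inverse theorems}

Let $\Delta_hf(x)=f(x+h)\overline{f(x)}$. Then $\Delta_he(P)=e(D_hP)$ and $\chi(\Delta_hf)\leq\chi(f)^2$. The Gowers-$d$ norm is given by
$$
\norm{f}_{U^d}^{2^d}=\Exp_{x,h_1,\ldots,h_d}\Delta_{h_1}\cdots\Delta_{h_d}f(x).
$$
For states, this is the definition used in~\cite{AD25a,AD25b}. We use the standard facts that $\norm{f}_{U^d}\leq\norm{f}_\infty$, and that $|\ip{e(q)}{f}|\leq\norm{f}_{U^3}$ for every quadratic $q$.

\begin{fact}\label{fact:mixed}
For all $f,g$ we have $\Exp_h\norm{f(\cdot+h)\,g}_{U^3}\leq\norm{f}_{U^4}\norm{g}_{U^4}$.
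\end{fact}
\begin{proof}
For $t\in(\FF_2^n)^3$, put $m_f(t)=\Exp_x\Delta_{t_1}\Delta_{t_2}\Delta_{t_3}f(x)$, so that $\Exp_t|m_f(t)|^2=\norm{f}_{U^4}^{16}$. By Cauchy--Schwarz,
$$
\Exp_h\norm{f(\cdot+h)\,g}_{U^3}^8=\Exp_tm_f(t)m_g(t)\leq\norm{f}_{U^4}^8\norm{g}_{U^4}^8.
$$
The claim follows from Jensen's inequality.
\end{proof}

The first inverse theorem that we need is a consequence of the polynomial Freiman--Ruzsa theorem~\cite{GGMT25}.

\begin{theorem}[\cite{AD25a,BvDH25,MT25}]\label{thm:U3}
There is an absolute constant $B_0\geq1$ such that every state $\phi$ satisfies $\Fid(\phi)\geq(\norm{\phi}_{U^3}^8/2)^{B_0}$.
\end{theorem}

The second is due to Mili\'cevi\'c. For the passage to non-classical cubic polynomials in characteristic two, see also Tidor~\cite{Tid22}.

\begin{theorem}[\cite{Mil24}]\label{thm:U4}
There is an absolute constant $B_1\geq1$ such that the following holds. If $w:\FF_2^n\to\mathbb{C}$ is bounded and $\norm{w}_{U^4}\geq\gamma>0$, then there is a cubic $P:\FF_2^n\to\mathbb{R}/\mathbb{Z}$ with $|\ip{e(P)}{w}|\geq2^{-(\log(4/\gamma))^{B_1}}$.
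\end{theorem}

\subsection{Useful facts and subroutines}

Let $c_m(\alpha,\beta,\gamma)=(-1)^{\sum_{i=1}^m\alpha_i\beta_i\gamma_i}$ for $\alpha,\beta,\gamma\in\FF_2^m$. This is the state $(\mathrm{CCZ}\ket{+++})^{\otimes m}$.

\begin{theorem}[{\cite[Theorem~1]{LR26}}]\label{thm:LR}
For every $m\geq1$ and every nonzero $v:\FF_2^{3m}\to\mathbb{C}$,
$$
\chi(v)\geq2^{0.013612\,m}\cdot\frac{|\ip{c_m}{v}|^2}{\norm{v}_2^2}.
$$
\end{theorem}
We use only that $0.013612>1/74$. The next identity is the averaging argument of~\cite{BV10}, written for phases.

\begin{fact}\label{fact:BV}
Let $\phi=e(P)$ with $P$ of degree at most $d$, where $d\geq3$. Let $q$ be quadratic with $\mu=\ip{e(q)}{\phi}\neq0$. Then
$$
\phi=\frac{1}{\overline\mu}\,\Exp_h\phi_h,\qquad\text{where}\quad\phi_h(x)=\phi(x)\,\overline{\phi(x+h)}\,e(q(x+h)).
$$
Each $\phi_h$ is a phase of degree at most $d-1$, and $\chi(\phi_h)\leq\chi(\phi)^2$.
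\end{fact}
\begin{proof}
For every $x$ we have $\Exp_h\overline{\phi(x+h)}e(q(x+h))=\overline\mu$. Moreover $\phi_h=e(q(\cdot+h)-D_hP)$, and the rank bound follows from Fact~\ref{fact:closure}.
\end{proof}

The following algorithms are needed only for Result~\ref{res:learning}.

\begin{theorem}[\cite{ADGG26}, building on~\cite{AD25b,AD26}]\label{thm:algorithms}
Given copies of an $n$-qubit state $\psi$, the following can be done with high probability.
\begin{enumerate}[$(i)$]
\item If $\Fid(\psi)\geq\eta$, find a stabilizer state having fidelity $(\eta/2)^{O(1)}$ with $\psi$, in time $\poly(n,1/\eta)$.
\item If $\xi(\psi)\leq R$, output a classical description of a state within trace distance $\varepsilon$ of $\psi$, in time $\poly(n,R,1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\part{Cubic phase states}

\section{Stabilizer rank of cubic phase states}\label{sec:cubic}

It is convenient to combine rank and fidelity into one quantity. For a state $\phi$, define
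$$
\kappa(\phi)=\inf\Big\{\frac{\chi(v)\,\norm{v}_2^2}{|\ip{\phi}{v}|^2}\;:\;\ip{\phi}{v}\neq0\Big\}.
$$
Then $\kappa(\phi)\geq1$, and $\kappa$ is unchanged by conjugation and by global phases. Every $v$ satisfies
\begin{equation}\label{eq:kappa}
|\ip{\phi}{v}|^2\leq\chi(v)\norm{v}_2^2/\kappa(\phi).
\end{equation}
If $\norm{\phi-v}_2\leq\delta<1$, then the line through $v$ is within $\delta$ of $\phi$, so $|\ip{\phi}{v}|^2\geq(1-\delta^2)\norm{v}_2^2$. Therefore
\begin{equation}\label{eq:approx}
\chi_\delta(\phi)\geq(1-\delta^2)\,\kappa(\phi).
\end{equation}
In this notation, Theorem~\ref{thm:LR} gives $\kappa(c_m)\geq2^{m/74}$.

\subsection{Multiplying approximations}

We first show that, for cubic phases, $\kappa$ has the same closure properties as exact rank.

\begin{lemma}\label{lem:product}
For $j=1,\ldots,t$, let $\phi_j=e(P_j)$ with $P_j$ cubic on $\FF_2^n$, and let $A_j:\FF_2^N\to\FF_2^n$ be affine. Then $\Phi=\prod_j\phi_j\circ A_j$ satisfies $\kappa(\Phi)\leq\prod_j\kappa(\phi_j)$.
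\end{lemma}
\begin{proof}
Take any $v_j$ with $\norm{v_j}_2=1$ and $\mu_j=\ip{\phi_j}{v_j}\neq0$. Put $u_j=\overline{\phi_j}\,v_j$, so that $\Exp u_j=\mu_j$ and $\Exp|u_j|^2=1$. For $r\in\FF_2^n$, define
$$
v_{j,r}(x)=\phi_j(x)\,u_j(x+r)=e(-D_rP_j(x))\,v_j(x+r).
$$
Since $D_rP_j$ is quadratic, $\chi(v_{j,r})\leq\chi(v_j)$. Choose $r_1,\ldots,r_t$ independently and uniformly, and set
$$
G(y)=\prod_jv_{j,r_j}(A_jy)=\Phi(y)\prod_ju_j(A_jy+r_j).
$$
By Fact~\ref{fact:closure}, $\chi(G)\leq\prod_j\chi(v_j)$ for every choice of the $r_j$. For each fixed $y$, the points $A_jy+r_j$ are independent and uniform. Averaging over $y$, we obtain
$$
\Exp_r\ip{\Phi}{G}=\prod_j\mu_j\qquad\text{and}\qquad\Exp_r\norm{G}_2^2=1.
$$
By Jensen's inequality and Eq.~\eqref{eq:kappa},
$$
\prod_j|\mu_j|^2\leq\Exp_r|\ip{\Phi}{G}|^2\leq\frac{\prod_j\chi(v_j)}{\kappa(\Phi)}.
$$
Rearranging and taking the infimum over the $v_j$ proves the lemma.
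\end{proof}

\subsection{Finding a diagonal restriction}

\begin{lemma}\label{lem:subrank}
Let $T:(\FF_2^n)^3\to\FF_2$ be trilinear with $\Exp_{x,y,z}(-1)^{T(x,y,z)}=2^{-a}$, and let $m$ be a positive integer with $m^2\leq a$. There are $x_1,\ldots,x_m,y_1,\ldots,y_m,z_1,\ldots,z_m\in\FF_2^n$ such that $T(x_i,y_j,z_l)=1$ if $i=j=l$, and $T(x_i,y_j,z_l)=0$ otherwise.
\end{lemma}
\begin{proof}
Put $b(z)=\Exp_{x,y}(-1)^{T(x,y,z)}=2^{-\rk T(\cdot,\cdot,z)}$. Then $0<b(z)\leq1$ and $\Exp_zb(z)=2^{-a}$. Choose all the $x_i$ and $y_j$ independently and uniformly.

Fix a matrix $\Lambda\in\FF_2^{m\times m}$ of rank $r\geq1$. Invertible linear changes of the tuples $(x_i)$ and $(y_j)$ preserve their distribution. So the random linear form $\sum_{i,j}\Lambda_{ij}T(x_i,y_j,\cdot)$ is distributed as $\sum_{i\leq r}T(x_i,y_i,\cdot)$. It vanishes identically with probability
$$
\Exp_z\Exp_{x_i,y_i}(-1)^{\sum_{i\leq r}T(x_i,y_i,z)}=\Exp_zb(z)^r\leq2^{-a}.
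$$
There are $2^{m^2}-1<2^a$ nonzero matrices $\Lambda$. By a union bound, some choice of the $x_i$ and $y_j$ makes the $m^2$ linear forms $T(x_i,y_j,\cdot)$ linearly independent. Independent forms can be prescribed arbitrary values, which gives the vectors $z_l$.
\end{proof}

\subsection{Putting everything together}

\begin{theorem}\label{thm:kappa}
Let $\phi=e(P)$ with $P$ cubic, and let $\norm{\phi}_{U^3}^8=2^{-a}$. Then $\kappa(\phi)\geq2^{\lfloor\sqrt a\rfloor/518}$.
\end{theorem}
\begin{proof}
Since fourth derivatives of $P$ vanish, $D_xD_yD_zP$ is a constant function. The identity $D_{x+x'}=D_x+D_{x'}+D_xD_{x'}$ shows that this constant is additive in each of $x,y,z$. In particular it lies in $\{0,1/2\}$. So $D_xD_yD_zP=T(x,y,z)/2$ for a trilinear form $T$ over $\FF_2$, and $\Exp(-1)^T=\norm{\phi}_{U^3}^8=2^{-a}$.

Let $m=\lfloor\sqrt a\rfloor$. We may assume $m\geq1$. With the vectors of Lemma~\ref{lem:subrank}, define the linear map
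$$
h(\alpha,\beta,\gamma)=\Big(\sum_i\alpha_ix_i,\;\sum_i\beta_iy_i,\;\sum_i\gamma_iz_i\Big).
$$
Then $(-1)^{T\circ h}=c_m$. Expanding the third derivative of $P$ at the origin gives, for every $s\in\FF_2^{3m}$,
$$
\phi(0)\,c_m(s)=\prod_{\omega\in\{0,1\}^3\setminus\{0\}}\conj^{|\omega|+1}\phi\big(\omega\cdot h(s)\big).
$$
Each of the seven factors is a linear pullback of $\phi$ or $\overline\phi$. By Theorem~\ref{thm:LR} and Lemma~\ref{lem:product}, $2^{m/74}\leq\kappa(c_m)\leq\kappa(\phi)^7$.
\end{proof}

Conversely, a cubic phase with large Gowers-$3$ norm has small extent. It will matter later that the decomposition uses only quadratic phases, because these are bounded.

\begin{lemma}\label{lem:cubicextent}
Let $\phi$ and $a$ be as in Theorem~\ref{thm:kappa}. Then $\phi=\lambda\,\Exp_he(q_h)$ for some quadratics $q_h$ and some $\lambda\in\mathbb{C}$ with $|\lambda|\leq2^{B_0(a+1)}$.
\end{lemma}
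\begin{proof}
Let $F=\Fid(\phi)$. By Theorem~\ref{thm:U3}, $F\geq2^{-B_0(a+1)}$. Let $s=2^{r/2}1_H\,e(q')$ attain this fidelity, where $H$ has codimension $r$. Since $|\phi|=1$, we have $\sqrt F\leq\norm{s}_1=2^{-r/2}$. The indicator $1_H$ is an average of signed characters, so $2^{-r/2}s$ is an average of quadratic phases. One of them, say $e(q)$, satisfies
$$
|\ip{e(q)}{\phi}|\geq2^{-r/2}\sqrt F\geq F.
$$
Now apply Fact~\ref{fact:BV} with $d=3$.
\end{proof}

The following consequence is what we use in Part~III.

\begin{corollary}\label{cor:lower}
There is an absolute constant $B_2\geq1$ such that the following holds. Suppose that $\norm{v}_2\leq1$, $\chi(v)\leq k$ and $|\ip{e(P)}{v}|\geq\theta>0$, where $P$ is cubic. Then
\begin{enumerate}[$(i)$]
\item $\norm{e(P)}_{U^3}^8\geq2^{-B_2\log^2(4k/\theta)}$, and
\item there is a quadratic $q$ with $|\ip{e(q)}{v}|\geq2^{-B_2\log^2(4k/\theta)}$.
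\end{enumerate}
\end{corollary}
\begin{proof}
We have $\kappa(e(P))\leq k/\theta^2$. So Theorem~\ref{thm:kappa} gives $\sqrt a\leq1+518\log(k/\theta^2)\leq1036\log(4k/\theta)$, which proves $(i)$. By Lemma~\ref{lem:cubicextent} and the triangle inequality, some $q_h$ satisfies $|\ip{e(q_h)}{v}|\geq\theta\,2^{-B_0(a+1)}$. This proves $(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Part $(i)$ follows from Theorem~\ref{thm:kappa} and Eq.~\eqref{eq:approx}.

For $(ii)$, by Clifford invariance we may assume that $\phi$ is a cubic phase. Part $(i)$ gives $\sqrt a\leq1+518\log(k/(1-\delta^2))$, and Lemma~\ref{lem:cubicextent} gives $\log\xi(\phi)\leq B_0(a+1)$.

For $(iii)$, let $m=\lfloor n/3\rfloor$. Fix all coefficients of $p$ except those of the $m$ disjoint monomials $x_{3i-2}x_{3i-1}x_{3i}$. Let $\phi_b$ be the phase state obtained when these coefficients equal $b\in\FF_2^m$. Suppose that $b$ and $b'$ differ in $w\geq1$ positions. Setting all variables outside the corresponding $w$ triples to zero turns $\phi_b\overline{\phi_{b'}}$ into $c_w$. So Lemma~\ref{lem:product} and Theorem~\ref{thm:LR} give
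$$
\kappa(\phi_b)\,\kappa(\phi_{b'})\geq2^{w/74}.
$$
Hence any two strings $b$ with $\kappa(\phi_b)<2^{m/592}$ are at Hamming distance less than $m/4$. All such strings thus lie in one Hamming ball of radius $m/4$, which has measure at most $\exp(-m/8)$ by Hoeffding's inequality. For every other $b$, Eq.~\eqref{eq:approx} gives $\chi_\delta(\phi_b)\geq(1-\delta^2)2^{m/592}$.
\end{proof}

\part{Higher-order structure}

\section{Iterated degree lowering}\label{sec:lowering}

We prove Theorem~\ref{thm:main} and Corollary~\ref{cor:gowers} together, using a notion of structure that covers both hypotheses.

\begin{definition}
A \emph{dual function of order $d\geq0$} is a function of the form
$$
\mathcal{D}(x)=\Exp_{h\in(\FF_2^n)^{d+1}}\;\prod_{\omega\in\{0,1\}^{d+1}\setminus\{0\}}g_\omega(x+\omega\cdot h),
$$
where each $g_\omega$ is bounded.
\end{definition}

Dual functions are bounded, and those of order zero are constant. Every phase $e(P)$ of degree at most $d$ is a dual function of order $d$. Indeed, take $g_\omega=\conj^{|\omega|+1}e(P)$ and use $\sum_\omega(-1)^{|\omega|}P(x+\omega\cdot h)=0$.

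\begin{theorem}\label{thm:dual}
There is an absolute constant $B$ such that the following holds for every $d\geq0$. Suppose that $\norm{v}_2\leq1$, $\chi(v)\leq k$, and $|\ip{\mathcal{D}}{v}|\geq\mu>0$ for a dual function $\mathcal{D}$ of order $d$. Then there is a quadratic $q$ with
$$
|\ip{e(q)}{v}|\geq2^{-(\log(4k/\mu))^{B^d}}.
$$
\end{theorem}

\subsection{Differentiating a correlation}

\begin{lemma}\label{lem:CS}
Let $\mathcal{D}$ be a dual function of order $d\geq1$. There are dual functions $\mathcal{D}_t$ of order $d-1$, one for each $t\in\FF_2^n$, such that every $v$ satisfies $|\ip{\mathcal{D}}{v}|^2\leq\Exp_t|\ip{\mathcal{D}_t}{\Delta_tv}|$.
\end{lemma}
\begin{proof}
Write $h=(h_0,h')$ with $h'\in(\FF_2^n)^d$, and correspondingly $\omega=(\omega_0,\omega')$. The points $x$ and $y=x+h_0$ are independent, so $\ip{\mathcal{D}}{v}=\Exp_{h'}A_0(h')A_1(h')$, where
$$
A_0(h')=\Exp_xv(x)\prod_{\omega'\neq0}\overline{g_{(0,\omega')}(x+\omega'\cdot h')},\qquad
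A_1(h')=\Exp_y\prod_{\omega'}\overline{g_{(1,\omega')}(y+\omega'\cdot h')}.
$$
As $|A_1|\leq1$, we have $|\ip{\mathcal{D}}{v}|^2\leq\Exp_{h'}|A_0(h')|^2$. Expanding the square with variables $x+t$ and $x$ shows that the right side equals $\Exp_t\ip{\mathcal{D}_t}{\Delta_tv}$, where
$$
\mathcal{D}_t(x)=\Exp_{h'}\prod_{\omega'\neq0}(\Delta_tg_{(0,\omega')})(x+\omega'\cdot h').
$$
This is a dual function of order $d-1$.
\end{proof}

Since $v$ need not be bounded, some of its derivatives may have large $L^2$ norm. The next lemma shows that we can discard them.

\begin{lemma}\label{lem:good}
Let $\norm{v}_2\leq1$ and $\mu>0$. Let $f_t$ be bounded functions with $\Exp_t|\ip{f_t}{\Delta_tv}|\geq\mu^2$, and put $v_t=(\mu/2)\Delta_tv$. Then for at least a $\mu^2/4$ fraction of all $t$,
$$
\norm{v_t}_2\leq1\qquad\text{and}\qquad|\ip{f_t}{v_t}|\geq\mu^3/4.
$$
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $|\ip{f_t}{\Delta_tv}|\leq\norm{\Delta_tv}_1\leq1$ for every $t$. So $|\ip{f_t}{\Delta_tv}|\geq\mu^2/2$ for at least a $\mu^2/2$ fraction of all $t$. Also $\Exp_t\norm{\Delta_tv}_2^2=\norm{v}_2^4\leq1$. By Markov's inequality, $\norm{\Delta_tv}_2>2/\mu$ for at most a $\mu^2/4$ fraction of all $t$.
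\end{proof}

\subsection{Integrating a correlation}

The next lemma goes in the opposite direction. It requires neither low rank nor boundedness.

\begin{lemma}\label{lem:integrate}
Let $\norm{v}_2\leq1$, and suppose that $\Exp_t|\ip{e(q_t)}{\Delta_tv}|\geq\gamma>0$ for some quadratics $q_t$. Then there is a cubic $R$ with
$$
|\ip{e(R)}{v}|\geq2^{-(\log(4/\gamma))^{3B_1}}.
$$
\end{lemma}
\begin{proof}
Note that $\gamma\leq1$. After changing the constant terms of the $q_t$, we may assume that each $\ip{e(q_t)}{\Delta_tv}$ is real and nonnegative. Define
$$
w(y)=\Exp_xe(-q_{x+y}(x))\,\overline{v(x)}.
$$
Then $|w(y)|\leq\norm{v}_1\leq1$, so $w$ is bounded. Substituting $y=x+t$ shows that, for every function $f$,
\begin{equation}\label{eq:stash}
\Exp_yf(y)w(y)=\Exp_t\Exp_xe(-q_t(x))\,f(x+t)\,\overline{v(x)}.
\end{equation}
We apply this identity three times.

First take $f=v$. The right side is then at least $\gamma$, so $\norm{w}_2\geq\gamma$ by Cauchy--Schwarz.

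Next take $f=\overline w$, so that the left side is at least $\gamma^2$. Let $K=2/\gamma^2$ and $v'=v\cdot1_{\{|v|\leq K\}}$. Then $\norm{v-v'}_1\leq\norm{v}_2^2/K\leq\gamma^2/2$. Since $w$ is bounded, replacing $v$ by $v'$ on the right side changes it by at most $\gamma^2/2$. Using Fact~\ref{fact:mixed}, we get
$$
\frac{\gamma^2}{2}\leq\Exp_t\big|\ip{e(q_t)}{\overline{w(\cdot+t)\,v'}}\big|\leq\Exp_t\norm{w(\cdot+t)\,v'}_{U^3}\leq\norm{w}_{U^4}\norm{v'}_{U^4}\leq K\norm{w}_{U^4}.
$$
Thus $\norm{w}_{U^4}\geq\gamma^4/4$. Put $\ell=\log(4/\gamma)\geq2$, and note that $\log(16/\gamma^4)\leq4\ell\leq\ell^3$. By Theorem~\ref{thm:U4}, there is a cubic $P$ with $|\ip{e(P)}{w}|\geq\theta$, where $\theta=2^{-\ell^{3B_1}}$.

Finally take $f=e(-P)$ in Eq.~\eqref{eq:stash}, which involves the original, untruncated $v$. For some $t$ we obtain
$$
\Big|\Exp_xe\big(-q_t(x)-P(x+t)\big)\,\overline{v(x)}\Big|\geq\theta.
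$$
So the cubic $R=-q_t-P(\cdot+t)$ has the required correlation with $v$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Set $B=26B_1+B_2$ and $L=\log(4k/\mu)$. Since $\mu\leq\norm{v}_1\leq1$ and $k\geq 1$, we have $L\geq2$. We use induction on $d$. If $d=0$, then $\mathcal{D}$ is a constant of modulus at most one, so $q=0$ has correlation at least $\mu\geq2^{-L}$ with $v$. Now let $d\geq1$ and put $E=B^{d-1}$.

\emph{Step 1: many derivatives correlate with quadratic phases.} By Lemmas~\ref{lem:CS} and~\ref{lem:good}, for at least a $\mu^2/4$ fraction of all $t$, the function $v_t=(\mu/2)\Delta_tv$ has $L^2$ norm at most one and has correlation at least $\mu^3/4$ with a dual function of order $d-1$. Its rank is at most $k^2$, and
$$
\log\frac{4k^2}{\mu^3/4}\leq3L\leq L^3.
$$
For these $t$, the induction hypothesis gives a quadratic $q_t$ with
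$$
|\ip{e(q_t)}{\Delta_tv}|\geq|\ip{e(q_t)}{v_t}|\geq2^{-L^{3E}}.
$$
Set $q_t=0$ for all other $t$. Then $\Exp_t|\ip{e(q_t)}{\Delta_tv}|\geq\gamma$, where $\gamma=(\mu^2/4)\,2^{-L^{3E}}$.

\emph{Step 2: $v$ correlates with a cubic phase.} We have $\log(4/\gamma)\leq2L+L^{3E}\leq L^{4E}$. By Lemma~\ref{lem:integrate}, there is a cubic $R$ with $|\ip{e(R)}{v}|\geq\theta$, where $\theta=2^{-L^{12B_1E}}$.

\emph{Step 3: $v$ correlates with a quadratic phase.} We have $\log(4k/\theta)\leq L+L^{12B_1E}\leq L^{13B_1E}$. By Corollary~\ref{cor:lower}$(ii)$, there is a quadratic $q$ with
$$
-\log|\ip{e(q)}{v}|\leq B_2L^{26B_1E}\leq L^{(26B_1+B_2)E}=L^{B^d}.
$$
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\phi=Ue(P)$ with $U$ Clifford and $P$ of degree at most $d$, and let $v=U^\dagger\psi$. Apply Theorem~\ref{thm:dual} to $v$ with $\mathcal{D}=e(P)$ and $\mu=\sqrt\tau$. Put $L=\log(4k/\tau)\geq2$. Since quadratic phases are stabilizer states,
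$$
\Fid(\psi)=\Fid(v)\geq2^{-2L^{B^d}}\geq2^{-L^{B^d+1}}.
$$
So we may take $C_d=B^d+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gowers}]
The hypothesis says that $\psi/\sqrt M$ is bounded, and it forces $M\geq1$. Let $\mathcal{D}$ be the dual function of order $d$ with $g_\omega=\conj^{|\omega|+1}\psi/\sqrt M$. Then
$$
\ip{\mathcal{D}}{\psi}=M^{-(2^{d+1}-1)/2}\,\norm{\psi}_{U^{d+1}}^{2^{d+1}}\geq\mu,\qquad\text{where}\quad\mu=(\gamma/M)^{2^{d+1}}.
$$
With $L=\log(4kM/\gamma)\geq2$, we have $\log(4k/\mu)\leq2^{d+1}L\leq L^{d+2}$. Theorem~\ref{thm:dual} now gives $\Fid(\psi)\geq2^{-L^{(d+2)B^d+1}}$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Stabilizer extent of algebraic states}

A fidelity bound does not usually give an extent bound, because subtracting stabilizer states from $\psi$ raises the rank of the residual. For polynomial phases we avoid this by using Fact~\ref{fact:BV}, which lowers the degree at each use.

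\begin{proof}[Proof of Theorem~\ref{thm:extent}]
By Clifford invariance, we may ignore the Clifford unitary in both parts.

$(i)$ Let $X_d(k)$ be the supremum of $\log\xi(\phi)$ over all phases $\phi$ of degree at most $d$ and rank at most $k$, on any number of qubits. Then $X_2(k)=0$. Let $d\geq3$, and let $\phi$ be such a phase. Theorem~\ref{thm:dual}, applied with $v=\mathcal{D}=\phi$ and $\mu=1$, gives a quadratic $q$ with $|\ip{e(q)}{\phi}|\geq2^{-(\log4k)^{B^d}}$. Since $\xi$ is a norm, Fact~\ref{fact:BV} yields
$$
X_d(k)\leq(\log4k)^{B^d}+X_{d-1}(k^2).
$$
Unrolling the recursion and using $\log4k\geq2$, we obtain
$$
X_d(k)\leq\sum_{j=3}^d\big(2^{d-j}\log4k\big)^{B^j}\leq d\,(\log4k)^{dB^d}\leq(\log4k)^{2^{O(d)}}.
$$

$(ii)$ The function $\psi$ takes a set $Z$ of at most $2^m$ values. For $z\in Z$, let $I_z$ be the indicator of $\{x:\psi(x)=z\}$. By Lagrange interpolation,
$$
I_z=\prod_{z'\in Z\setminus\{z\}}\frac{\psi-z'}{z-z'},
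$$
so $\chi(I_z)\leq(k+1)^{2^m}$ by Fact~\ref{fact:closure}. On the other hand, $I_z$ is a Boolean function of $p_1,\ldots,p_m$. It is therefore a nonzero polynomial over $\FF_2$ of degree at most $md$.

This has two consequences. First, $1-2I_z$ is a phase of degree at most $md$ and rank at most $(k+1)^{2^m}+1$. By part $(i)$ and the triangle inequality, $\log\xi(I_z)\leq(\log4k)^{C'}$, where $C'$ depends only on $m$ and $d$. Second, the minimum distance of the Reed--Muller code gives $\Exp I_z\geq2^{-md}$. As $\norm{\psi}_2=1$, this implies $|z|\leq2^{md/2}$. Hence
$$
\xi(\psi)\leq\sum_{z\in Z}|z|\,\xi(I_z)\leq2^{m+md/2}\cdot2^{(\log4k)^{C'}},
$$
which proves $(ii)$.
\end{proof}

\subsection{Approximate rank in higher degree}

For $d\geq4$ we can also bound the approximate rank of a degree-$d$ phase state, in terms of its Gowers-$d$ norm. This does not use Theorem~\ref{thm:U4}, and it allows $d$ to grow with $n$.

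\begin{theorem}\label{thm:topdegree}
There is an absolute constant $c>0$ such that the following holds. Let $\phi$ be a phase of degree at most $d$, where $d\geq3$, and let $\norm{\phi}_{U^d}^{2^d}=2^{-a}$. Then for every $0\leq\delta<1$,
$$
\chi_\delta(\phi)\geq\tfrac14\sqrt{1-\delta^2}\cdot2^{c\sqrt a/3^d}.
$$
\end{theorem}
\begin{proof}
Let $k=\chi_\delta(\phi)$ and $\mu=\sqrt{1-\delta^2}$. There is a state $v$ of rank $k$ with $|\ip{\phi}{v}|\geq\mu$. Define $\mu_j=2(\mu/2)^{3^j}$, so that $\mu_0=\mu$ and $\mu_{j+1}=\mu_j^3/4$. Put $J=d-3$ and $L=\log(4k/\mu)$.

All functions $f,g$ satisfy $\Exp_t\ip{\Delta_tf}{\Delta_tg}=|\ip{f}{g}|^2$. So we can apply Lemma~\ref{lem:good} $J$ times in succession. We obtain a set of tuples $(t_1,\ldots,t_J)$ of density at least
$$
\prod_{j<J}\frac{\mu_j^2}{4}=(\mu/2)^{3^J-1}\geq2^{-3^JL}
$$
with the following property. The cubic phase $\Delta_{t_1}\cdots\Delta_{t_J}\phi$ has correlation at least $\mu_J$ with a function of $L^2$ norm at most one and rank at most $k^{2^J}$.

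Since $\log(4k^{2^J}/\mu_J)\leq3^JL$, Corollary~\ref{cor:lower}$(i)$ gives
$$
2^{-a}=\Exp_{t_1,\ldots,t_J}\norm{\Delta_{t_1}\cdots\Delta_{t_J}\phi}_{U^3}^8\geq2^{-3^JL}\cdot2^{-B_29^JL^2}.
$$
Thus $a\leq(B_2+1)9^JL^2$, which rearranges to the claim with $c=(B_2+1)^{-1/2}$.
\end{proof}

\subsection{Learning states with low stabilizer rank}

\begin{proof}[Proof of Result~\ref{res:learning}]
For the first task, run the algorithm of Theorem~\ref{thm:algorithms}$(i)$ with $\eta=2^{-(\log(4k/\tau))^{C_d}}$. Its promise holds by Theorem~\ref{thm:main}. For the second task, run the algorithm of Theorem~\ref{thm:algorithms}$(ii)$ with the extent bound of Theorem~\ref{thm:extent}. If $\psi\in\Ph(3)$ and $\chi_{1/2}(\psi)\leq k$, use the bound $R=2^{O(\log^24k)}$ of Theorem~\ref{thm:cubic}$(ii)$ instead. Neither algorithm needs to know the Clifford frame, the polynomials, or the stabilizer decomposition.
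\end{proof}

\end{document}
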